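# A Simpler Analysis of Steiner Tree Buffering for Minimum-Buffered Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate can drive only a limited capacitance, so a large net must be divided into stages by buffers. The *minimum-buffered routing problem* (MBRP) asks for a routing with the fewest stages when no load may exceed a bound $C_U$. Alpert, Kahng, Liu, Măndoiu and Zelikovsky studied the case of one non-inverting buffer type with input capacitance $C_b<C_U/2$. They proved that greedy buffering of an $\alpha$-approximate Steiner tree is within a factor $2\alpha\bigl(1+\frac{1}{C_U/C_b-2}\bigr)$ of the optimum, provided that the total sink capacitance is at least $C_b$. In the same setting:

- We reprove their theorem, for the same algorithm and the same factor, by following one number, the load of the source. The proof needs no exception for an underfilled stage.
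- We show with the same proof that the assumption on sink capacitance can be dropped when $\alpha\le2$.

## I. Introduction

Limits on capacitive load keep signal transitions sharp, and a design must meet them before its timing analysis can be trusted. A net that exceeds the limit is repaired with buffers. Each buffer relieves the gate above it of part of the net, but also adds its own input capacitance to that gate's load. This tradeoff leads to the following problem, introduced in [1].

**Minimum-Buffered Routing Problem (MBRP):** Connect a source to its sinks by a tree containing as few buffers as possible, so that neither the source nor any buffer is overloaded.

This paper concerns the main approximation theorem for MBRP [1, Theorem 4], which treats a single non-inverting buffer type.

### A. Previous Work

Three lines of work are relevant.

**Buffering a fixed tree.** Kundu and Misra [5] gave a bottom-up greedy algorithm that partitions a node-weighted tree into the fewest parts of bounded weight. Téllez and Sarrafzadeh [8] studied load-bounded buffering of routed clock trees. Alpert et al. [1] adapted the greedy rule of [5] to buffers and proved it optimal on a given tree. *We analyze their rule. Like their approximation proof, ours does not need its optimality.*

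**Simultaneous routing and buffering.** The proof of Theorem 4 in [1] is the closest to ours. It first shows, in two cases, that every inserted buffer is at least half loaded. The source need not be half loaded, so its stage is paired with that of the last buffer. The loads of all stages are then summed, with a correction for the buffer inputs, and compared with a similar sum for an optimum solution. *We keep the half-load property and the lower bound on the optimum, and replace the pairing and the summation.*

**Splitting trees in covering problems.** Cutting a tree into pieces that are at least half full is a standard tool in tree covering [3] and in facility location with service capacities [6]. Rockel-Wolff's proof of the splitting lemma of Maßberg and Vygen [7, Lemma 7] also pairs the one light piece with another piece. *In those problems a cut adds no load, whereas here each cut adds $C_b$.*

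### B. Our Contributions

We work throughout with one non-inverting buffer type and $C_U>2C_b$.

- We derive both the upper bound for the algorithm and the lower bound for the optimum from one observation: a buffer with load $x$ lowers the load of the source by $x-C_b$. The algorithm lowers it by more than $C_U/2-C_b$ per buffer, and no feasible solution can lower it by more than $C_U-C_b$ per buffer. The factor in [1] is $\alpha$ times the ratio of these two rates.
- We obtain this factor when the total sink capacitance is at least $C_b$, as in [1], and also for every net when $\alpha\le2$. The second case covers minimum spanning trees and Arora's approximation scheme.

The original proof is already short, so the simplification is modest and lies in the counting. We count iterations only up to the last moment at which the source is overloaded, and the final load of the source never has to be bounded from below. Looking just before the last greedy step is a standard device, familiar from Graham's analysis of list scheduling [4].

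### C. Organization of the Paper

Section II defines the problem. Section III describes the greedy algorithm and proves the one lemma we need. Section IV deduces the approximation theorem, and Section V concludes.

## II. Problem Formulation

We use the model of [1]. A *net* consists of a source $r$ and a set $S$ of sinks in the rectilinear plane.

- A *routing tree* is a tree rooted at $r$ in which every sink is a leaf. Edges of length zero are allowed. The tree is *binary* if every vertex, including $r$, has at most two children.
- A *buffering* places a finite set $B$ of buffers on the edges. A buffer may sit anywhere on an edge, including either end, and several buffers may share an edge.
- Cutting the tree at the buffers leaves $|B|+1$ subtrees, called *stages*. Each stage is driven by the source or by the buffer at its top.

The notation is as follows.

- $C_w\ge0$ is the wire capacitance per unit length.
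- $C_b\ge0$ is the input capacitance of a buffer.
- $C_U>2C_b$ is the load bound.
- $c_s\ge0$ is the input capacitance of sink $s$, and $C_S=\sum_{s\in S}c_s$.
- $\ell(T)$ is the length of a tree $T$, and $T_v$ is the part of $T$ below a point $v$.

We assume $c_s\le C_U$ for every sink, since otherwise there is no solution.

### Load Model

The capacitance $c(D)$ of a tree $D$ is $C_w\ell(D)$ plus the input capacitances of the sinks and buffers at its leaves. In particular, an unbuffered routing tree $T$ has
$$c(T)=C_w\ell(T)+C_S .$$
The *load* of the source or of a buffer is the capacitance of the stage that it drives.

### Load Constraints and Cost

A buffering is *feasible* if every load is at most $C_U$. Its *cost* is the number of stages.

**Minimum-Buffered Routing Problem (MBRP).** Given a net, its sink capacitances, and $C_w,C_b,C_U$, find a routing tree and a feasible buffering of it with minimum cost.

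We write $OPT$ for this minimum.

## III. Buffering Routed Nets

Fig. 1 gives the Routed Net Buffering (RNB) algorithm of [1], with its recursion written as a loop. The tree $R$ is the current source stage, so $c(R)$ is the current load of the source.

A *branch* at a vertex $p$ consists of the edge from $p$ to a child $u$ together with $R_u$. A vertex $p$ is *critical* if $c(R_p)>C_U$ and $c(R_u)\le C_U$ for each child $u$. If $c(R)>C_U$, then any lowest vertex with $c(R_p)>C_U$ is critical. It is not a leaf, because sinks and buffers have input capacitance at most $C_U$.

> **Input:** A binary routing tree $T$ and the bound $C_U$
>
> **Output:** A feasible buffering $B$ of $T$
>
> 1. Set $R=T$ and $B=\emptyset$.
> 2. While $c(R)>C_U$:
>    - Choose a critical vertex $p$ and a branch at $p$ of largest capacitance $h$.
>    - On the top edge of that branch, place a buffer $b$ as high as the load bound allows. Its load is $\min\{h,C_U\}$.
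>    - Add $b$ to $B$, and replace $R_b$ in $R$ by a leaf of capacitance $C_b$.
> 3. Return $B$.

*Fig. 1. The RNB algorithm of [1].*

The tree $R$ stays binary. Later iterations change only $R$, so they do not affect the load of a buffer already placed.

**Lemma 1:** Let $T$ be a routing tree.

(a) If $T$ has a feasible buffering with $k$ stages, then
$$c(T)-C_b\le k\,(C_U-C_b).$$

(b) If $T$ is binary, RNB terminates with a feasible buffering. If this buffering has $k\ge2$ stages, then
$$k\,(C_U/2-C_b)<c(T)-2C_b .$$

*Proof:* With no buffers, the source has load $c(T)$. Placing a buffer with load $x$ in the source stage lowers the load of the source by $x-C_b$, since the source now drives the buffer's input in place of the subtree below it.

(a) Place the $k-1$ buffers in bottom-up order. Each is then placed in the source stage and receives its final load, which is at most $C_U$. At the end the source is not overloaded, so
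$$c(T)-(k-1)(C_U-C_b)\le C_U .$$
This is (a).

(b) A critical vertex has at most two branches, and their total capacitance exceeds $C_U$. Hence $h>C_U/2$, and the new buffer's load $\min\{h,C_U\}$ lies in $(C_U/2,\,C_U]$. Each iteration therefore lowers $c(R)$ by more than $C_U/2-C_b>0$, so RNB terminates with a feasible buffering. After $k-2$ of its $k-1$ iterations the source is still overloaded, so
$$c(T)-(k-2)(C_U/2-C_b)>C_U .$$
Subtracting $2C_b$ from both sides and rearranging gives (b). ∎

**Remark.** As noted in [1], RNB can be run in time linear in the size of $T$ plus $|B|$. Visit the vertices in post-order, store $c(R_v)$ at each vertex, and insert buffers below $p$ while $c(R_p)>C_U$. Each insertion takes constant time.

## IV. Approximating MBRP

For $\alpha\ge1$, a rectilinear tree connecting $\{r\}\cup S$ is an *$\alpha$-approximate Steiner tree* if its length is at most $\alpha$ times the minimum possible. The Steiner Tree Buffering (STB) algorithm of [1] applies RNB to such a tree (Fig. 2).

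> **Input:** A net, its capacitances and the bound $C_U$
>
> **Output:** A routing tree $T$ with a feasible buffering $B$
>
> 1. Compute an $\alpha$-approximate Steiner tree $T$ and root it at $r$.
> 2. Split vertices using zero-length edges until $T$ is binary and every sink is a leaf.
> 3. Obtain $B$ by running RNB on $T$.

*Fig. 2. The STB algorithm of [1].*

The case $C_S\ge C_b$ of the next statement is Theorem 4 of [1]. When $C_b=0$, the factor is read as $2\alpha$.

**Theorem 1:** Consider MBRP with one non-inverting buffer type and $C_U>2C_b$. If $C_S\ge C_b$ or $\alpha\le2$, then STB returns a feasible solution whose cost $A$ satisfies
$$A<2\alpha\left(1+\frac{1}{C_U/C_b-2}\right)OPT .$$

*Proof:* The solution is feasible by Lemma 1(b). The bound is trivial for $A=1$, so let $A\ge2$. Let $T^*$ be the tree of an optimum solution with its buffers removed. Then $\ell(T)\le\alpha\,\ell(T^*)$.

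If $C_S\ge C_b$, adding the nonnegative number $C_S-C_b$ to both wire capacitances gives $c(T)-C_b\le\alpha\,(c(T^*)-C_b)$. If $\alpha\le2$, we have $c(T)\le\alpha\,c(T^*)$ and $2C_b\ge\alpha C_b$. Either case gives the middle inequality in
$$A\,(C_U/2-C_b)\;<\;c(T)-2C_b\;\le\;\alpha\,\bigl(c(T^*)-C_b\bigr)\;\le\;\alpha\,(C_U-C_b)\,OPT .$$
The first inequality is Lemma 1(b) for $T$, and the last is Lemma 1(a) for $T^*$. The theorem follows because
$$\frac{C_U-C_b}{C_U/2-C_b}=2\left(1+\frac{1}{C_U/C_b-2}\right).\qquad∎$$

For each fixed $\varepsilon>0$, Arora's scheme [2] computes a $(1+\varepsilon)$-approximate rectilinear Steiner tree in polynomial time. Let $t_\varepsilon$ be its running time on the given net. Applying Theorem 1 with $\alpha=1+\min\{\varepsilon,1\}$ gives the following.

**Corollary 1:** For every fixed $\varepsilon>0$, MBRP with one non-inverting buffer type and $C_U>2C_b$ can be approximated within a factor $2(1+\varepsilon)\bigl(1+\frac{1}{C_U/C_b-2}\bigr)$ in time $O(t_\varepsilon+|B|)$. No lower bound on $C_S$ is needed.

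**Remark.** The corresponding corollary in [1] is also stated for all nets, although the theorem from which it is derived assumes $C_S\ge C_b$. The case $\alpha\le2$ of Theorem 1 covers the remaining nets. It is available because Lemma 1(b) subtracts $2C_b$ where inequality (5) of [1] subtracts $C_b$. The pairing argument of [1] could be refined to recover this term, while in our count it appears without an extra step.

## V. Conclusions and Future Research

For one non-inverting buffer type, the guarantee of Steiner tree buffering follows from comparing two rates at which buffers can unload the source. This comparison proves the theorem of [1] at full strength and removes its assumption on sink capacitance when $\alpha\le2$.

We do not claim that the factor is the best possible for STB. The proof allows every buffer to be barely half loaded, and a finer count could relate the loads of neighboring stages. It would also be useful to have an equally short direct analysis for inverting buffers, where the source stage must respect sink polarities as well as the load bound.
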